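# Minimum Separation and Numerical Stability for Gaussian Processes with Input-dependent Length Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many Gaussian process models let the length scale vary with the input. For the standard stationary kernels, a minimum distance between inducing points bounds the condition number of their kernel matrix, however many points there are. Terenin et al. (2024) conjectured that the underlying lower eigenvalue bound extends to a wide class of non-stationary kernels. We prove such bounds for the kernels of Gibbs and of Paciorek and Schervish in any fixed dimension. The length scales must lie between two positive constants, but need not even be continuous. In the hardest case, the squared exponential, minimum separation suffices when the axes of anisotropy are fixed. For axes that rotate arbitrarily, it suffices that the differences of the points are separated, as on a grid. The bounds are singly exponential in a power of the inverse separation for a scalar length scale, and doubly exponential otherwise. Consequently, a cover tree followed by rounding gives a size-independent lower eigenvalue bound for every dataset and every kernel in this class. We also construct a locally squared exponential kernel for which separation is insufficient. Rotating squared exponential kernels at arbitrary separated points remain open.

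## 1 Introduction

Spatial data often varies quickly in some regions and slowly in others. A standard way to model this is to give a Gaussian process a different length scale, or a different matrix of length scales, at every input (Gibbs, 1997; Higdon et al., 1999; Paciorek and Schervish, 2006). This field is usually learned, and in hierarchical models it is itself random (Heinonen et al., 2016; Dunlop et al., 2018). A stability guarantee for such models should therefore hold for every field that training might produce.

Terenin et al. (2024) obtain stability guarantees for sparse Gaussian processes by using a cover tree to keep the inducing points apart. Their bound on the largest eigenvalue of the kernel matrix allows non-stationary kernels. Their bound on the smallest eigenvalue needs stationarity, and they conjecture that it holds much more widely. In this work we ask: *can separated points become nearly linearly dependent once each has its own length scale?*

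The stationary theory descends from Ingham (1936), and was developed for kernel matrices by Narcowich and Ward (1992) and Schaback (1995). Diederichs and Iske (2019) and Wenzel and Iske (2024) refine it. Bachoc and Furrer (2016) treat multivariate stationary processes, motivated by increasing-domain asymptotics. Related results cover spectrally defined kernels on manifolds (Mhaskar, 2010) and complete Pick kernels (Aleman et al., 2019).

Varying length scales lead to a different problem, about Gram matrices of Gaussians with unequal covariances. Finitely many distinct Gaussians are linearly independent (Yakowitz and Spragins, 1968). Quantitative forms of this fact are central to mixture learning (Moitra and Valiant, 2010), but they deteriorate with the number of components. We know of no earlier bound that is independent of this number and allows arbitrary widths with heavy overlap.

Our contributions concern a fixed dimension, with length scales bounded above and below. We (i) prove that minimum separation stabilizes the squared exponential kernel with an arbitrary length scale function along each of a fixed set of axes. We (ii) allow the axes to rotate arbitrarily, provided the differences of the points are separated. From this we (iii) obtain inducing points with a size-independent lower eigenvalue bound for every Paciorek–Schervish kernel. Finally, we (iv) show that smoothness, decay and strict positive definiteness alone do not imply such a bound.

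## 2 Gaussian Processes

### 2.1 Inducing Points and Numerical Stability

Let $k$ be a covariance kernel on $\mathbb R^d$, and let $\mathbf z=(z_1,\dots,z_M)$ be distinct inducing points. Sparse approximations such as that of Titsias (2009) solve linear systems in $\mathbf K_{\mathbf{zz}}=[k(z_m,z_n)]$. Their sensitivity is measured by $\operatorname{cond}(\mathbf K_{\mathbf{zz}})=\lambda_{\max}/\lambda_{\min}$. With $|\cdot|$ the Euclidean norm, write
$$\operatorname{sep}(\mathbf z)=\min_{m\ne n}|z_m-z_n|.$$

The kernel has *spatial decay* if $|k(x,x')|\le\psi(|x-x'|)$ for a decreasing function $\psi$ with $\psi(t)=O(t^{-d}\log^{-2}t)$.

**Result 1** (Terenin et al., 2024, Section 3.1). *If $k$ has spatial decay and $\operatorname{sep}(\mathbf z)\ge\delta>0$, then $\lambda_{\max}(\mathbf K_{\mathbf{zz}})$ is bounded in terms of $\psi$, $d$ and $\delta$.*

For stationary kernels with a positive continuous spectral density, $\lambda_{\min}$ is likewise bounded below (Wendland, 2004, Theorem 12.3). This is the bound we wish to extend.

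### 2.2 Non-stationary Kernels

**Assumption 2** (Bounded length scales). The map $\Sigma$ assigns to each $x\in\mathbb R^d$ a symmetric matrix with $a^2I\preceq\Sigma(x)\preceq b^2I$, where $0<a\le b$.

We make this assumption throughout, and require no regularity of $\Sigma$. Abbreviating $\Sigma=\Sigma(x)$ and $\Sigma'=\Sigma(x')$, the *non-stationary squared exponential kernel* is
$$k_\Sigma(x,x')=\frac{(\det\Sigma\,\det\Sigma')^{1/4}}{\det\big(\tfrac12(\Sigma+\Sigma')\big)^{1/2}}\exp\big(-(x-x')^T(\Sigma+\Sigma')^{-1}(x-x')\big).$$
A Gaussian integral gives
$$k_\Sigma(x,x')=\int G_x\overline{G_{x'}}\,d\xi,\qquad G_x(\xi)=\frac{(\det\Sigma(x))^{1/4}}{(2\pi)^{d/4}}\,e^{-\xi^T\Sigma(x)\xi/4-ix\cdot\xi}.\tag{1}$$
Diagonal $\Sigma$ gives the kernel of Gibbs (1997). The *Paciorek–Schervish kernels* are the mixtures
$$k_{\Sigma,\Pi}=\int k_{s\Sigma}\,\Pi(ds),$$
where $\Pi$ is a probability measure on $(0,\infty)$. They include the non-stationary Matérn and rational quadratic kernels.

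By log-concavity of the determinant,
$$0<k_\Sigma(x,x')\le e^{-|x-x'|^2/(2b^2)},\qquad k_\Sigma(x,x)=1.\tag{2}$$
Result 1 therefore applies to $k_\Sigma$, and only the smallest eigenvalue is in question.

### 2.3 Instability in Non-stationary Models

The classical proof bounds $k$ below by a more convenient stationary kernel. That route is unavailable here, even for smooth length scales.

**Proposition 3.** *Let $\Sigma=\ell^2I$, where the positive function $\ell$ takes two different constant values on two non-empty open sets. If $k_0$ is a continuous stationary kernel and $k_\Sigma-k_0$ is positive semi-definite, then $k_0=0$.*

*Proof.* Appendix B. ∎

One might instead hope that stability is inherited from the stationary kernels obtained by freezing the parameters. This is false. On $\mathbb R$, consider
$$k(x,x')=\frac1{\sqrt\pi}\int e^{-\xi^2}\cos\big((x-x')\xi+(\beta(x)-\beta(x'))\xi^2\big)\,d\xi,\qquad\beta(x)=\frac{\sin^2(\pi x)}{4\pi}.\tag{3}$$
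Replacing $\beta$ by any constant gives the squared exponential kernel $e^{-(x-x')^2/4}$.

**Proposition 4.** *The kernel (3) is real-analytic and strictly positive definite, with unit variance and Gaussian decay. At the points $z_n=n/2$, $n=1,\dots,M$, it satisfies $\lambda_{\min}(\mathbf K_{\mathbf{zz}})=O(1/M)$.*

*Proof.* Appendix B. ∎

This example is a form of the Talbot effect in optics (Berry and Klein, 1996). Its features are Gaussians of complex variance, so a proof for $k_\Sigma$ must use that $\Sigma$ is real.

## 3 Numerical Stability under Input-dependent Length Scales

From here on, $C$ denotes a positive constant that depends only on $d$ and may change between occurrences. Given $\delta>0$, we put $r=\max(1,b/\delta)$.

### 3.1 Stability via Minimum Separation

Our first result proves the conjectured bound for every Gibbs kernel with bounded length scales.

**Theorem 5.** *Let $k=k_\Sigma$, where all the matrices $\Sigma(x)$ are diagonal in one orthonormal basis. For every $M$ and every $\mathbf z$ with $\operatorname{sep}(\mathbf z)\ge\delta$,*
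$$\lambda_{\min}(\mathbf K_{\mathbf{zz}})\ge(a/b)^d\exp\Big(-Cr^2e^{C(1-a^2/b^2)r^2}\Big).$$

*Proof.* Appendix A.2. ∎

For $a=b$ this reduces to the classical order $\exp(-Cr^2)$.

The proof examines a linear combination of the features (1) near one frequency, chosen according to the coefficients. Raising the frequency shifts weight from wide Gaussians to narrow ones, at a rate governed by how much the dominant widths differ. The widths lie in a bounded interval, so they cannot differ much at every frequency. At a frequency where they nearly agree, the combination behaves like a stationary one. This use of convexity is related to logarithmic convexity arguments for backward uniqueness (Agmon and Nirenberg, 1967).

With a single length scale at each input, we can remove one exponential.

**Theorem 6.** *Let $k=k_\Sigma$ with $\Sigma(x)=\ell(x)^2I$. For every $M$ and every $\mathbf z$ with $\operatorname{sep}(\mathbf z)\ge\delta$,*
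$$\lambda_{\min}(\mathbf K_{\mathbf{zz}})\ge(a/b)^d\exp(-Cr^{24}).$$

*Proof.* Appendix A.4. ∎

We have not optimized the exponent. It cannot be less than $2$, as a constant length scale on a regular grid shows.

### 3.2 Rotating Anisotropy via Separated Differences

When the axes rotate, many different matrices can share the same value of $\Sigma\xi$. A single frequency $\xi$ then no longer distinguishes their shapes. We compensate with a stronger form of separation.

**Definition 7.** The points $\mathbf z$ have *$\delta$-separated differences* if distinct elements of the set $\{z_m-z_n:1\le m,n\le M\}$ are at least $\delta$ apart.

This implies $\operatorname{sep}(\mathbf z)\ge\delta$. It holds for every finite subset of a lattice with minimum distance at least $\delta$, however irregular the subset. The same condition appears in the theory of Meyer sets (Lagarias, 1996).

**Theorem 8.** *Let $k=k_\Sigma$ for any $\Sigma$ satisfying Assumption 2. For every $M$ and every $\mathbf z$ with $\delta$-separated differences,*
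$$\lambda_{\min}(\mathbf K_{\mathbf{zz}})\ge(a/b)^d\exp\big(-e^{Cr^{2d}}\big).$$

*Proof.* Appendix A.3. ∎

In all three theorems, (2) and Gershgorin's theorem give $\lambda_{\max}\le Cr^d$. The condition number is therefore bounded uniformly in the number of points and in the field $\Sigma$.

### 3.3 Inducing Points for General Paciorek–Schervish Kernels

The remaining kernels follow by mixing. Part (c) below is elementary, and shows why the squared exponential is the hard case.

**Corollary 9.** *Let $k=k_{\Sigma,\Pi}$ and $\operatorname{sep}(\mathbf z)\ge\delta$. Suppose that at least one of the following holds:*

- *(a) the matrices $\Sigma(x)$ are diagonal in one orthonormal basis;*
- *(b) $\mathbf z$ has $\delta$-separated differences;*
- *(c) $\Pi((0,s])>0$ for every $s>0$, as for Matérn kernels.*

*Then $\lambda_{\min}(\mathbf K_{\mathbf{zz}})$ is at least a positive constant depending only on $d,a,b,\delta$ and $\Pi$.*

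*Proof.* The matrix is the $\Pi$-average of the positive semi-definite kernel matrices of $k_{s\Sigma}$. In cases (a) and (b), choose $s_0$ with $\Pi((0,s_0])>0$. Theorem 5 or Theorem 8 gives a lower bound that is uniform over $s\le s_0$.

In case (c), let $s\le\delta^2/(Cb^2)$ with $C$ large. By (2), the off-diagonal row sums for $k_{s\Sigma}$ are at most $1/2$, so its smallest eigenvalue is at least $1/2$. ∎

Since inducing points are chosen by the user, condition (b) can always be arranged.

**Corollary 10.** *Given a dataset in $\mathbb R^d$ and $\varepsilon>0$, take points that are $\varepsilon/2$-separated and cover the data to within $\varepsilon/2$, such as those produced by the cover tree of Terenin et al. (2024). Round each to the nearest point of $\frac{\varepsilon}{4\sqrt d}\mathbb Z^d$.*

*The resulting points $\mathbf z$ are distinct and cover the data to within $\varepsilon$. For every kernel $k_{\Sigma,\Pi}$, the eigenvalue $\lambda_{\min}(\mathbf K_{\mathbf{zz}})$ is at least a positive constant depending only on $d,a,b,\varepsilon$ and $\Pi$. If the kernel also has spatial decay, then $\operatorname{cond}(\mathbf K_{\mathbf{zz}})$ is bounded independently of the dataset.*

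*Proof.* Rounding moves each point by at most $\varepsilon/8$. Apply Corollary 9(b) and Result 1. ∎

These points do not depend on the kernel. The guarantee thus persists while $\Sigma$ is trained or resampled, provided Assumption 2 is maintained.

## 4 Conclusion

We have proved size-independent lower eigenvalue bounds for the Paciorek–Schervish family with bounded length scales. They hold at all separated points when the axes are fixed, and on all subsets of a grid when the axes are arbitrary.

Two questions remain. We do not know whether minimum separation alone suffices when the axes rotate and $\Pi$ is supported away from zero. The constants are also too pessimistic to guide a choice of floating-point precision, and we do not know whether the stationary order $\exp(-Cr^2)$ holds in general.

## Appendix A. Lower Eigenvalue Estimates

Rescale so that $b=1$, and decrease $\delta$ if necessary so that $\delta=1/r\le1$. Given a nonzero $\mathbf v\in\mathbb R^M$, put
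$$T_n=\tfrac14\Sigma(z_n),\qquad c_n=(\det\Sigma(z_n))^{1/4}v_n,\qquad F(\xi)=\sum_nc_ne^{-\xi^TT_n\xi-iz_n\cdot\xi}.$$
Then $\frac{a^2}4I\preceq T_n\preceq\frac14I$ and $|\mathbf c|^2\ge a^d|\mathbf v|^2$. By (1),
$$\mathbf v^T\mathbf K_{\mathbf{zz}}\mathbf v=(2\pi)^{-d/2}\|F\|_2^2.$$
It therefore suffices to bound $\|F\|_2^2/|\mathbf c|^2$ below. We repeatedly use that a ball of radius $t$ contains at most $(1+2t/\delta)^d$ points of a $\delta$-separated set. The letter $\alpha$ indexes coordinates.

### A.1 Estimates on a Frequency Window

Fix $\xi_0\in\mathbb R^d$ and a symmetric matrix $E\succeq I$. Define probabilities $p_n\propto c_n^2e^{-2\xi_0^TT_n\xi_0}$, and set
$$\bar T=\sum_np_nT_n,\qquad D_n=T_n-\bar T,\qquad\sigma_n=2|ED_n\xi_0|+\|ED_nE\|,$$
$$\Gamma=\sum_np_ne^{3\sigma_n},\qquad\Theta=\max_n\sum_{m\ne n}\big(1+|E(z_m-z_n)|\big)^{-d-1}.$$
Here $\Gamma$ measures how much the dominant Gaussians differ on the window $\{\xi_0+Eu:|u|\le1\}$. The quantity $\Theta$ measures how well that window resolves the points.

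**Lemma 11.** *There is a constant $C_0=C_0(d)$ such that, whenever $C_0\Gamma\Theta\le1$,*
$$\|F\|_2^2\ge C_0^{-1}e^{-(|\xi_0|+\|E\|)^2}|\mathbf c|^2.$$

*Proof.* Put $\gamma_n=c_ne^{-\xi_0^TT_n\xi_0-iz_n\cdot\xi_0}$ and $Z=\sum_n|\gamma_n|^2$. Then $|\gamma_n|^2=Zp_n$ and $Z\ge e^{-|\xi_0|^2/2}|\mathbf c|^2$. For $\xi=\xi_0+Eu$,
$$F(\xi)=e^{\xi_0^T\bar T\xi_0-\xi^T\bar T\xi}\,\tilde F(u),\qquad\tilde F(u)=\sum_n\gamma_ne^{-q_n(u)-iEz_n\cdot u},$$
where $q_n(u)=2u^TED_n\xi_0+u^TED_nEu$.

Fix a nonzero smooth function $0\le\chi\le1$ supported in the unit ball, and expand $\int\chi|\tilde F|^2$. Since $\sum_np_nq_n=0$, Jensen's inequality shows that the diagonal terms sum to at least $Z\int\chi$.

The derivatives of $\chi e^{-q_m-q_n}$ of order at most $d+1$ are bounded by
$$C(1+\sigma_m+\sigma_n)^{d+1}e^{\sigma_m+\sigma_n}\le Ce^{3(\sigma_m+\sigma_n)/2}.$$
After integrating by parts, the $(m,n)$ term has modulus at most
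$$CZ\,(p_me^{3\sigma_m})^{1/2}(p_ne^{3\sigma_n})^{1/2}\big(1+|E(z_m-z_n)|\big)^{-d-1}.$$
By the inequality of arithmetic and geometric means, the off-diagonal terms total at most $CZ\Gamma\Theta$. For large $C_0$, we conclude that $\int\chi|\tilde F|^2\ge\frac12Z\int\chi$. The claim follows because $\det E\ge1$ and $|F(\xi)|^2\ge e^{-|\xi|^2/2}|\tilde F(u)|^2$. ∎

### A.2 Proof of Theorem 5

Rotate so that every $T_n$ is diagonal, with entries $t_{n\alpha}$. Take $E=WI$, so that $\Theta\le C(W\delta)^{-d-1}$. Choose $W=C/\delta\ge1$ large enough that $C_0(2e)^d\Theta\le1$, and put $H=5W$. We will find a frequency $\xi_0$ at which $\Gamma\le(2e)^d$.

For $s\in[0,\infty)^d$ and $t\ge0$, define
$$w(s)=\log\sum_nc_n^2\exp\Big(2\sum_\alpha(\tfrac14-t_{n\alpha})s_\alpha\Big),\qquad\varphi(t)=\frac{t\log(t/H^2)-t}{H^2},$$
with $\varphi(0)=0$. Each partial derivative of $w$ lies in $[0,(1-a^2)/2]$. The derivative $\varphi'(t)=H^{-2}\log(t/H^2)$ increases from $-\infty$ to $\infty$.

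Hence $w(s)-\sum_\alpha\varphi(s_\alpha)$ attains its maximum at an interior point $s$. There $\varphi'(s_\alpha)=\partial_\alpha w(s)$, which gives
$$H^2\le s_\alpha\le H^2e^{(1-a^2)H^2/2}.\tag{4}$$
Let $\xi_0$ have coordinates $\sqrt{s_\alpha}$.

Take $u_\alpha=\pm H\sqrt{s_\alpha}$, with any signs. Then $|u_\alpha|\le s_\alpha$ by (4), and $\log(1+t)\le t$ gives
$$\varphi(s_\alpha+u_\alpha)-\varphi(s_\alpha)-u_\alpha\varphi'(s_\alpha)\le\frac{u_\alpha^2}{H^2s_\alpha}=1.$$
By maximality of $s$,
$$\log\sum_np_n\exp\Big(-2\sum_\alpha u_\alpha(D_n)_{\alpha\alpha}\Big)=w(s+u)-w(s)-u\cdot\nabla w(s)\le d.$$
Exponentiating and summing over the $2^d$ choices of signs yields
$$\sum_np_n\exp\Big(2H\sum_\alpha\sqrt{s_\alpha}\,|(D_n)_{\alpha\alpha}|\Big)\le(2e)^d.$$
Since $W\le\sqrt{s_\alpha}$, we have $\sigma_n\le3W\sum_\alpha\sqrt{s_\alpha}\,|(D_n)_{\alpha\alpha}|$. As $9W\le2H$, it follows that $\Gamma\le(2e)^d$. Lemma 11 and (4) complete the proof. ∎

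### A.3 Proof of Theorem 8

The case $d=1$ follows from Theorem 5, so let $d\ge2$. Write $\xi_0=R\theta$ with $|\theta|=1$. We use a window that is long only in the radial direction,
$$E=I+(\Lambda-1)\theta\theta^T,$$
where $\Lambda\ge1$ will be chosen last. Put
$$L=3(d+1),\qquad H=5(d+1)\Lambda,\qquad J=\lceil H^2\rceil,\qquad R_j=4^jH.$$
Draw $j$ uniformly from $\{1,\dots,J\}$, and then draw $\xi_0$ uniformly from the shell $R_j\le|\xi_0|\le2R_j$. The direction $\theta$ is uniform and independent of $(j,R)$.

With $A_n=\frac14I-T_n\succeq0$, define the convex functions
$$w(\xi)=\log\sum_nc_n^2e^{2\xi^TA_n\xi},\qquad w_\theta(s)=\log\sum_nc_n^2e^{2s\,\theta^TA_n\theta}.$$
They satisfy $|\nabla w(\xi)|\le|\xi|$ and $0\le w_\theta'\le\frac12$. We bound the expectations of three non-negative quantities, with constants independent of $\Lambda$.

**Step 1: curvature at unit scale.** Let
$$U=\sum_\alpha\big(w(\xi_0+Le_\alpha)+w(\xi_0-Le_\alpha)-2w(\xi_0)\big).$$
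Each summand equals $\int_{-L}^L(L-|t|)\,\partial_\alpha^2w(\xi_0+te_\alpha)\,dt$. By the gradient bound, the non-negative function $\partial_\alpha^2w$ has integral at most $CR_j^d$ over $[-3R_j,3R_j]^d$. Since $L\le R_j$ and the shell has volume comparable to $R_j^d$, we obtain $\mathbb EU\le C$.

**Step 2: radial curvature at scale $\Lambda$.** Let
$$V=w_\theta(R^2+HR)+w_\theta(R^2-HR)-2w_\theta(R^2)\le2HR_j\int_{|t|\le2HR_j}w_\theta''(R^2+t)\,dt.$$
Given $j$ and $\theta$, the variable $R^2$ has density at most $C/R_j^2$. Also $2HR_j\le R_j^2/2$. Therefore
$$\mathbb E(V\mid j,\theta)\le CH^2\int_{R_j^2/2}^{5R_j^2}w_\theta''(s)\,ds.$$
These intervals are disjoint for distinct $j$, and $\int w_\theta''\le\frac12$. Hence $\mathbb EV\le CH^2/J\le C$.

**Step 3: resolution of the points.** For $y\ne0$ we have $|Ey|\ge\frac12(|y|+\Lambda|y\cdot\theta|)$. Moreover, $\mathbb P(|y\cdot\theta|\le t|y|)\le Ct$ for all $t>0$. Thus
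$$\mathbb E(1+|Ey|)^{-d-1}\le C\int_0^\infty(1+|y|+\Lambda|y|t)^{-d-1}dt\le\frac{C}{\Lambda|y|(1+|y|)^d}.$$
Every row sum in $\Theta$ is at most the sum of $(1+|Ey|)^{-d-1}$ over the whole set of nonzero differences $y$. That set is $\delta$-separated, and its elements have norm at least $\delta$. The function $|y|^{-1}(1+|y|)^{-d}$ is integrable for $d\ge2$. Comparing the sum with an integral gives $\mathbb E\Theta\le C\delta^{-d}/\Lambda$.

**Step 4: conclusion.** By Markov's inequality, there is a $\xi_0$ at which
$$U\le C_1,\qquad V\le C_1,\qquad\Theta\le C_1\delta^{-d}/\Lambda,$$
where $C_1$ depends only on $d$. For any $\eta$ and $t$,
$$\sum_np_ne^{-4\eta^TD_n\xi_0}\le e^{w(\xi_0+\eta)-w(\xi_0)-\eta\cdot\nabla w(\xi_0)},$$
$$\sum_np_ne^{-2t\,\theta^TD_n\theta}=e^{w_\theta(R^2+t)-w_\theta(R^2)-tw_\theta'(R^2)}.$$
The first line uses $A_n\succeq0$. The exponents on the right are non-negative by convexity, and adding them for opposite increments gives the second differences in $U$ and $V$. Taking $\eta=\pm Le_\alpha$ and $t=\pm HR$ therefore yields
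$$\sum_np_ne^{4L|(D_n\xi_0)_\alpha|}\le2e^{C_1},\qquad\sum_np_ne^{2HR|\theta^TD_n\theta|}\le2e^{C_1}.\tag{5}$$
Expanding $E$, and using $\Lambda\le R$ and $\|D_n\|\le1$, gives
$$\sigma_n\le1+4\sum_\alpha|(D_n\xi_0)_\alpha|+3\Lambda R\,|\theta^TD_n\theta|.$$
Hölder's inequality with $d+1$ equal exponents, together with (5), now shows $\Gamma\le2e^{3+C_1}$.

This bound does not involve $\Lambda$, so taking $\Lambda=C\delta^{-d}$ ensures $C_0\Gamma\Theta\le1$. Finally, $|\xi_0|+\|E\|\le3\cdot4^JH\le e^{C\delta^{-2d}}$, and Lemma 11 gives the claim. ∎

### A.4 Proof of Theorem 6

Here $T_n=t_nI$ with $0<t_n\le\frac14$. We isolate a thin tube of points, and suppress all but one of them with a polynomial, as in the method of Turán (1984). The widths differ, so the cancellation is only approximate. We choose the surviving point so that the errors are small relative to its contribution.

We may assume that $\delta$ is smaller than any given constant depending on $d$. Set
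$$S=2\delta^{-24},\quad\rho=\delta^{-11/10},\quad P=\lceil\rho^2\rceil,\quad\delta'=\frac{\delta}{4\sqrt d},\quad L=\frac{2e}{\delta'},\quad\kappa=\frac1{64}.$$
Let $f$ be the real linear combination of Gaussians with $F(\xi)=\int f(x)e^{-ix\cdot\xi}dx$. We will show that, for every $j$,
$$c_j^2\le e^{6S}\int f(x)^2e^{-2|x-z_j|}\,dx.\tag{6}$$
Summing over $j$ and using Plancherel's theorem then gives $|\mathbf c|^2\le C\delta^{-d}e^{6S}\|F\|_2^2$, which proves the theorem.

**Step 1: choosing the frequency.** Fix $j$. Choose an index maximizing
$$\log|c_m|-|z_m-z_j|+Se^{-t_m}.$$
Relabel it as $0$, and translate so that $z_0=0$. Put $R^2=Se^{-t_0}\in[\delta^{-24},S]$ and $\tau_m=t_m-t_0$. Since $e^{-\tau}-1+\tau\ge\tau^2/3$ for $|\tau|\le\frac14$, maximality gives
$$|c_m|e^{-\tau_mR^2}\le|c_0|\,e^{|z_m|-R^2\tau_m^2/3},\qquad|c_j|\le e^{S-|z_j|}|c_0|.\tag{7}$$

Write $x=(x_1,x_\perp)$, and define
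$$\zeta_m=z_{m,1}-2iR\tau_m,\qquad\mathcal J=\{m:|z_{m,\perp}|\le\delta/4,\ |\zeta_m|\le\rho\}.$$
The numbers $\zeta_m$ with $m\in\mathcal J$ have real parts at least $\delta/2$ apart. Hence $\mu:=|\mathcal J|\le5\rho/\delta$. Also $0\in\mathcal J$.

**Step 2: the test function.** For an index $n\in\mathcal J$ to be chosen in Step 4, define entire functions
$$h(\zeta)=e^{-\kappa\zeta^2}\prod_{l\in\mathcal J}(\zeta-\zeta_l),\qquad u(\zeta)=\frac{h(\zeta)}{\zeta-\zeta_n},\qquad q(\zeta)=e^{-\kappa\zeta^2}\Big(\frac{\sin L\zeta}{L\zeta}\Big)^P.$$
The product $u(x_1)\prod_{\alpha\ge2}q(x_\alpha)$ equals $\int e^{-ix\cdot\eta}\omega(\eta)\,d\eta$ for a function $\omega$. This function is obtained from $e^{-16|\eta|^2}$ by differentiation and by convolution with a compactly supported measure. In particular $\omega(\eta)=O(e^{-|\eta|^2})$, which justifies the uses of Fubini's theorem below.

Let $g$ be a standard normal variable, and interpret $\sqrt{2\tau}$ as imaginary when $\tau<0$. For $|\tau|\le\frac14$, the identity $\mathbb Ee^{-i\sqrt{2\tau}g\eta}=e^{-\tau\eta^2}$ gives
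$$\Psi(x,\tau):=\int e^{-\tau|\xi|^2-ix\cdot\xi}\,\omega(\xi-Re_1)\,d\xi=e^{-\tau R^2-iRx_1}\,\mathcal U(x,\tau)\,\mathcal Q(x,\tau),$$
where
$$\mathcal U(x,\tau)=\mathbb E\,u(x_1-2iR\tau+\sqrt{2\tau}g),\qquad\mathcal Q(x,\tau)=\prod_{\alpha\ge2}\mathbb E\,q(x_\alpha+\sqrt{2\tau}g).$$
Integrating $F(\xi)e^{t_0|\xi|^2}$ against $\omega(\xi-Re_1)$ in two ways shows that
$$\mathcal T:=\sum_mc_m\Psi(z_m,\tau_m)=\int f(x)\Psi(x,-t_0)\,dx.\tag{8}$$

**Step 3: bounds on the two factors.** We have $|\sin\zeta/\zeta|\le e^{|\operatorname{Im}\zeta|}\min(1,1/|\zeta|)$, so
$$|q(x_\alpha+\sqrt{2\tau}g)|\le\exp\big(PL\sqrt{2|\tau|}\,|g|+\kappa g^2-\kappa x_\alpha^2/2\big).$$
Suppose in addition that $|x_\alpha|\ge\delta'$ and $|\tau|\le\rho/R$. Then this bound may be multiplied by $e^{g^2/8-P}$. Indeed, either $\sqrt{2|\tau|}\,|g|\le\delta'/2$, in which case the sine quotient gains a factor $e^{-P}$, or else $g^2\ge\delta'^2R/(8\rho)\ge8P$.

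Now use $\mathbb Ee^{t|g|+g^2/4}\le3e^{t^2}$. Since $(PL)^4/R^2\to0$ as $\delta\to0$, we also have $2d(PL)^2|\tau|\le R^2\tau^2/12+1$. Together these give
$$|\mathcal Q(x,\tau)|\le Ce^{R^2\tau^2/12-\kappa|x_\perp|^2/2},\tag{9}$$
with an extra factor $e^{-P}$ if $|x_\perp|>\delta/4$ and $|\tau|\le\rho/R$.

The polynomial factor of $u$ has modulus at most $(\rho+|\zeta|)^\mu\le e(\rho\mu)^\mu e^{|\zeta|}$. At $\zeta=x_1-2iR\tau+\sqrt{2\tau}g$, its Gaussian factor has modulus at most $\exp(8\kappa R^2\tau^2+\kappa g^2-\kappa x_1^2/2)$. Hence, for every choice of $n$,
$$|\mathcal U(x,\tau)|\le C(\rho\mu)^\mu e^{|x_1|+2R|\tau|+R^2\tau^2/8-\kappa x_1^2/2}.\tag{10}$$

**Step 4: the points in $\mathcal J$.** Put $\beta_m=c_me^{-\tau_mR^2-iRz_{m,1}}\mathcal Q(z_m,\tau_m)$, which does not depend on $n$. Choose $n\in\mathcal J$ to maximize $|\beta_nh'(\zeta_n)|$, and call the maximum $B$. Since $\beta_0=c_0$ and $\zeta_0=0$,
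$$B\ge|c_0|(\delta/2)^\mu.\tag{11}$$
For $m\in\mathcal J$ and $s\in\mathbb C$, factoring out $h'(\zeta_m)$ gives
$$u(\zeta_m+s)=h'(\zeta_m)\,e^{-\kappa(2\zeta_ms+s^2)}\prod_{l\in\mathcal J\setminus\{m,n\}}\Big(1+\frac s{\zeta_m-\zeta_l}\Big)\times\begin{cases}1,&m=n,\\ s/(\zeta_m-\zeta_n),&m\ne n.\end{cases}$$
With $A=2\mu/\delta+\rho$, it follows that
$$\big|u(\zeta_m+s)-\mathbf 1_{m=n}h'(\zeta_n)\big|\le|h'(\zeta_m)|\big(e^{A|s|+|s|^2}-1\big).$$
Substitute $s=\sqrt{2\tau_m}\,g$, for which $|s|\le\sqrt{\rho/R}\,|g|$. Taking expectations and using the maximality of $B$,
$$\Big|\sum_{m\in\mathcal J}c_m\Psi(z_m,\tau_m)-\beta_nh'(\zeta_n)\Big|\le CB\mu A\sqrt{\rho/R}\le C\delta^{1/4}B\le B/4.$$

**Step 5: the remaining points.** Combining (7), (9) and (10), and noting that $\frac13-\frac1{12}-\frac18>0$, gives
$$|c_m\Psi(z_m,\tau_m)|\le C|c_0|(\rho\mu)^\mu e^{-(|z_m|^2+R^2\tau_m^2)/C}.$$
Let $m\notin\mathcal J$. If $|\zeta_m|>\rho$, then $|z_m|^2+R^2\tau_m^2\ge\rho^2/4$. Otherwise, the extra factor $e^{-P}$ in (9) applies. Therefore
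$$\sum_{m\notin\mathcal J}|c_m\Psi(z_m,\tau_m)|\le C|c_0|(\rho\mu)^\mu\delta^{-d}e^{-\rho^2/C}\le B/4.$$
The last inequality uses (11), together with $\mu=O(\delta^{-2.1})$ and $\rho^2=\delta^{-2.2}$. With Step 4, this proves $|\mathcal T|\ge B/2$.

**Step 6: conclusion.** For small $\delta$, (9) and (10) give $|\Psi(x,-t_0)|\le e^{R^2-2|x|}$. By (8), (11) and the Cauchy–Schwarz inequality,
$$c_0^2\le e^{4S}\int f(x)^2e^{-2|x|}\,dx.$$
The second inequality in (7), with $|x-z_j|\le|x|+|z_j|$, now gives (6). ∎

## Appendix B. Obstructions

**Proof of Proposition 3.** Suppose $k_0\ne0$, and let $\varrho$ be its spectral measure. For large $t$, the function $f(x)=\int_{|\xi|\le t}\cos(x\cdot\xi)\,d\varrho(\xi)$ is nonzero and entire, and belongs to the reproducing kernel Hilbert space of $k_0$. Since $k_\Sigma-k_0$ is positive semi-definite, $f$ also belongs to the space of $k_\Sigma$ (Aronszajn, 1950). By (1), $f(x)=\int\psi\,G_x\,d\xi$ for some $\psi\in L^2$.

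Let $\ell_1\ne\ell_2$ be the two values of $\ell$. For $j=1,2$, the function $f$ agrees on an open set with the Fourier transform of $(2\pi)^{-d/4}\ell_j^{d/2}e^{-\ell_j^2|\xi|^2/4}\psi(\xi)$. Both transforms are entire, so both equal $f$ everywhere. The two Gaussian multipliers agree only on a null set. Hence $\psi=0$, a contradiction. ∎

**Proof of Proposition 4.** With $\Delta=\beta(x)-\beta(x')$, the integral (3) equals
$$\operatorname{Re}\Big[(1-i\Delta)^{-1/2}\exp\Big(-\frac{(x-x')^2}{4(1-i\Delta)}\Big)\Big].$$
This gives analyticity, unit variance and Gaussian decay. For real $\mathbf v$ and distinct points $x_n$, the quadratic form is
$$\frac1{\sqrt\pi}\int e^{-\xi^2}\Big|\sum_nv_ne^{i(x_n\xi+\beta(x_n)\xi^2)}\Big|^2d\xi.$$
Exponentials of distinct polynomials without constant term are linearly independent, so $k$ is strictly positive definite.

Fix $x$, and put $\phi(\xi)=\pi^{-1/2}e^{-\xi^2+ix\xi+i\beta(x)\xi^2}$. The function $\beta$ is zero on $\mathbb Z$ and equals $1/(4\pi)$ on $\mathbb Z+\frac12$. Poisson summation gives
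$$\sum_{n\in\mathbb Z}(-1)^nk(x,n/2)=2\pi\operatorname{Re}\sum_{m\in\mathbb Z}\phi(2\pi m)\big(1-e^{-i\pi(m+m^2)}\big)=0,$$
because $m+m^2$ is even. For $v_n=(-1)^n$, $n=1,\dots,M$, it follows that
$$\mathbf v^T\mathbf K_{\mathbf{zz}}\mathbf v=-\sum_{m=1}^M\ \sum_{n\notin\{1,\dots,M\}}(-1)^{m+n}k(m/2,n/2).$$
Gaussian decay bounds the right-hand side independently of $M$, whereas $|\mathbf v|^2=M$. ∎
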